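\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{method}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}

\title{Parameter-Uniform Superlinear Convergence of a Schwarz-Preconditioned Newton Method for Elliptic Optimal Control Problems with $L^1$-Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that nonlinear Schwarz preconditioning can make Newton's method superlinearly convergent uniformly in the regularization and smoothing parameters, for a class of sparse semi-linear elliptic control problems in two and three dimensions. The difficulty is that, as the $L^2$-weight $\nu$ vanishes, the control becomes a measure with unknown support and the coefficients of the Newton systems blow up.
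First, we show that the Newton systems nevertheless converge if they are assembled at local solutions of the optimality system. This requires a strict complementarity condition, which holds for generic desired states in $H^1$, and no regularity of the free boundary.
Second, we construct a variant of the RASPEN method that converges from the zero initial guess at a superlinear rate independent of both parameters.
Third, we exhibit data covered by this result for which the monolithic semi-smooth Newton method needs at least $c\,\nu^{-1/4}/\log(1/\nu)$ steps, for any damping and from arbitrarily accurate initial guesses.
\end{abstract}

\section{Introduction}

In this paper, we analyze nonlinear preconditioning, in the limit of vanishing regularization, for the problem
\begin{equation}\label{eq:P}
\begin{aligned}
\text{minimize }\ &\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\nu2\|u\|_{L^2}^2+\mu\|u\|_{L^1},\\
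\text{s.t. }\ &(y,u)\in H_0^1(\Omega)\times L^2(\Omega),\qquad Ay+\varphi(y)=f+u .
\end{aligned}
\end{equation}
Here $\Omega\subset\R^n$ with $n\in\{2,3\}$, $A=-\Delta$, the function $\varphi$ is monotone, and $\nu,\mu>0$.

The $L^1$-term produces sparse controls \cite{Stadler,CHW}, while the $L^2$-term spreads them out. One therefore wants $\nu$ to be small. In the limit the controls are measures, and the adjoint state solves a fourth-order obstacle problem \cite{ClK,CaK}. For fixed $\nu$, semi-smooth Newton methods are locally superlinear \cite{HIK,Stadler} and mesh independent \cite{HU}, and they can be globalized \cite{DW}. These results are not uniform in $\nu$.

Ciaramella, Kartmann and M\"uller \cite{CKM} consider the smoothed optimality system
\begin{equation}\label{eq:OS}
Ay+\varphi(y)+g_\pi(p)=f,\qquad Ap+\varphi'(y)p=y-y_d,
\end{equation}
where $\pi=(\nu,\varepsilon)$, $u=-g_\pi(p)$ and
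\[
g_\pi(s)=\frac1\nu\Big(s-\mu P_\varepsilon\Big(\frac s\mu\Big)\Big),\qquad
P_\varepsilon(s)=\frac12\Big(\sqrt{(s+1)^2+\varepsilon}-\sqrt{(s-1)^2+\varepsilon}\Big).
\]
The choice $\varepsilon=0$ gives the optimality system of \eqref{eq:P}. They solve \eqref{eq:OS} with RASPEN \cite{DGKKM}, a descendant of ASPIN \cite{CaiKeyes}, in which each Newton step is preceded by nonlinear subdomain solves. In their experiments with $\mu=1$ and $\nu=10^{-4},10^{-6},10^{-8}$, the monolithic Newton method takes $4$, $40$ and $86$ steps, while RASPEN takes $3$ outer steps each time. See \cite{CKwM} for related experiments.

To our knowledge, no theorem explains this robustness. Local convergence results for nonlinear preconditioning concern a fixed nonlinearity, and the global result of \cite{Brenner} rests on M-matrices and concavity. The Newton differentiability of second-order obstacle problems \cite{CW1,CW2} also depends on an order structure, which \eqref{eq:OS} lacks.

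Our main result, Theorem~\ref{thm:main}, establishes this robustness for a variant of RASPEN on any overlapping decomposition, cross points included. For generic $y_d\in H^1(\Omega)$, the iterates $q^k$, started at zero, converge to the adjoint state $\bar p_\pi$ with
\begin{equation}\label{eq:intro}
\|q^{k+1}-\bar p_\pi\|_{H^2}\le\gamma_k\|q^k-\bar p_\pi\|_{H^2},\qquad\gamma_k\to0,
\end{equation}
where \emph{one sequence $(\gamma_k)$ serves all $0<\nu\le\nu_0$ and $0\le\varepsilon\le\nu^{3/2}$}. Thus accuracy $\delta$ is reached in $o(\log(1/\delta))$ outer steps, however small $\nu$ and $\varepsilon$ are. Theorem~\ref{thm:lower} shows that no damping rule gives the monolithic method this property.

The reason is the following. The coefficient $c=g_\pi'(p)$ of the Newton system has no limit as $\pi\to0$ and $p$ tends to the limiting adjoint state $\bar p$. If, however, $p$ solves \eqref{eq:OS} in a subdomain, then in that subdomain
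\begin{equation}\label{eq:introlimit}
\int c\,v^2\dd x\ \longrightarrow\ \int\frac{|\nabla v|^2}{|\Delta\bar p|}\dd|\bar u|\quad\text{with the constraint }v=0\text{ on }\supp\bar u,
\end{equation}
in the sense of Mosco \cite{Mosco}, where $\bar u$ is the limiting control. The subdomain solves therefore supply the points at which linearization is uniformly accurate. The gradient term accounts for the motion of contact surfaces. Curvature terms of this kind appear in second-order conditions for finitely supported measures \cite{WW}; see \cite{RS} for the sensitivity analysis of plate obstacle problems. That such terms are hard to control under perturbations is noted in \cite{CW2}.

We work in function space, count outer iterations and assume exact subdomain solves. The sequence $(\gamma_k)$ depends on the data and the decomposition and is not explicit. Our method differs from that of \cite{CKM} in its transmission conditions (see Remark~\ref{rem:dirichlet}), in the recombination of the local corrections, and by a safeguard. Our assumptions on $A$, $\Omega$ and $\varphi$ are stronger than theirs.

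Section~\ref{sec:pre} reduces \eqref{eq:OS} to one equation and collects preliminary facts. Section~\ref{sec:lin} proves \eqref{eq:introlimit} and the genericity of its hypothesis. Section~\ref{sec:alg} contains the lower bound, the preconditioned method and the proof of \eqref{eq:intro}. Section~\ref{sec:con} concludes.

\section{Notation, assumptions and preliminaries}\label{sec:pre}

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item The domain $\Omega\subset\R^n$, $n\in\{2,3\}$, is bounded, and convex or of class $C^{1,1}$.
\item We have $f,y_d\in L^2(\Omega)$ and $\mu>0$.
\item The function $\varphi\in C^2(\R)$ has a bounded nonnegative derivative, and $\mu\|\varphi''\|_\infty<1$.
\end{enumerate}
\end{assumption}

This is assumed throughout. The space $V=H^2(\Omega)\cap H_0^1(\Omega)$ carries the norm $\|v\|=\|Av\|_{L^2}$, which is equivalent to the $H^2$-norm. It embeds compactly into $C(\overline\Omega)$. For open $O\subseteq\R^n$, let $V_O$ consist of the $v\in V$ whose support, taken in $\overline\Omega$, lies in $O$. A \emph{cutoff} is an element of $C_c^\infty(\R^n;[0,1])$, and $\theta\prec\chi$ means that $\chi=1$ near $\supp\theta$. The parameters range over
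\[
\mathcal P=\{(\nu,\varepsilon):0<\nu\le\nu_0,\ 0\le\varepsilon\le\nu^{3/2}\},
\]
with $\nu_0$ fixed in Lemma~\ref{lem:sol}. Constants never depend on $\pi\in\mathcal P$. Let $G_\pi$ be the primitive of $g_\pi$ with $G_\pi(0)=0$. For $\varepsilon=0$ we set $g_\pi'(s)=\nu^{-1}\mathbf 1_{|s|>\mu}$.

\begin{lemma}[Properties of $g_\pi$]\label{lem:g}\leavevmode
\begin{enumerate}
\item $g_\pi$ is odd, $0\le g_\pi'\le1/\nu$, and $|g_\pi(s)|\ge(|s|-\mu)_+/\nu$.
\item $g_\pi,g_\pi'\to0$ locally uniformly in $(-\mu,\mu)$ as $\pi\to0$ in $\mathcal P$.
\item $|g_\pi(s)|\le\big(\big||s|-\mu\big|+\mu\sqrt\varepsilon\big)g_\pi'(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Point 1 follows from $|P_\varepsilon|\le1$ and $0\le P_\varepsilon'\le1$. With $h(r)=\frac12(r+\sqrt{r^2+\varepsilon})$ we have $g_\pi(s)=\frac\mu\nu[h(s/\mu-1)-h(-s/\mu-1)]$. Points 2 and 3 follow from $h=h'\sqrt{r^2+\varepsilon}$ and from $h(r)\le\varepsilon/(4|r|)$ for $r<0$.
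\end{proof}

Fix $\mu_1>\mu$ with $a_0=1-\mu_1\|\varphi''\|_\infty>0$, and set
\[
K=\{p\in V:\|p\|_{L^\infty}\le\mu\},\qquad U=\{p\in V:\|p\|_{L^\infty}\le\mu_1\}.
\]
For $p\in U$, the second equation in \eqref{eq:OS} determines $y=Y(p)\in L^2(\Omega)$ pointwise. With $a_p=1-\varphi''(Y(p))p\in[a_0,2]$ and $L_p=A+\varphi'(Y(p))$, define
\begin{gather*}
\langle B(p),v\rangle=\int_\Omega Y(p)Av+(\varphi(Y(p))-f)v\dd x,\qquad
b_p(v,w)=\int_\Omega a_p^{-1}L_pv\,L_pw\dd x,\\
E(p)=\int_\Omega\max_{y\in\R}\Big(yAp+(\varphi(y)-f)p-\tfrac12(y-y_d)^2\Big)\dd x .
\end{gather*}
By elliptic regularity, for $p\in U$ the system \eqref{eq:OS} is equivalent to
\begin{equation}\label{eq:red}
B(p)+g_\pi(p)=0\quad\text{in }V'.
\end{equation}

\begin{lemma}[The reduced operator]\label{lem:B}
The maps $Y$ and $B$ are Lipschitz continuous in $(p,y_d)\in U\times L^2(\Omega)$, and $B=E'$. The forms $b_p$ are uniformly bounded and coercive, and
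\[
\langle B(p)-B(q),v\rangle=\int_0^1b_{q+\sigma(p-q)}(p-q,v)\dd\sigma .
\]
In particular, $E$ is strongly convex. If $p_k\to p$ in $V$, then $L_{p_k}\to L_p$ in $\mathcal L(V,L^2)$ and $a_{p_k}\to a_p$ in measure. Hence $b_{p_k}(v,\cdot)\to b_p(v,\cdot)$ in $V'$ for each $v\in V$.
\end{lemma}
\begin{proof}
The maximum in $E$ is attained at $Y(p)$. Pointwise differentiation of the equation for $Y$ gives $a_p\dot y=L_p\dot p+\dot y_d$. This yields the Lipschitz bounds and the formulas for the derivatives. Since $\varphi'\ge0$, we have $\|v\|_{L^2}\le C\|L_pv\|_{L^2}$, and so $\|v\|\le C\|L_pv\|_{L^2}$. The last claims follow from $V\subset L^\infty(\Omega)$ and dominated convergence.
\end{proof}

Let $\bar p_\pi$ minimize $J_\pi(p)=E(p)+\int_\Omega G_\pi(p)\dd x$ on $U$, and let $\bar p=\bar p_0$ minimize $E$ on $K$.

\begin{lemma}[The solutions and their limit]\label{lem:sol}
The map $\pi\mapsto\bar p_\pi\in V$ is continuous on the compact set $\mathcal P\cup\{0\}$. For small $\nu_0$, we have $\|\bar p_\pi\|_{L^\infty}\le(\mu+\mu_1)/2$, and $\bar p_\pi$ is the unique solution of \eqref{eq:red} in $U$.
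\end{lemma}
\begin{proof}
Continuity on $\mathcal P$ follows from the strong monotonicity of $B$. Let $\pi\to0$. Comparing with $(1-\delta)\bar p$ and letting $\delta\to0$ gives $\limsup J_\pi(\bar p_\pi)\le E(\bar p)$. By Point 1 of Lemma~\ref{lem:g}, weak accumulation points lie in $K$, so they equal $\bar p$. Strong convexity gives strong convergence. The constraint $U$ is therefore inactive for small $\nu_0$.
\end{proof}

For $\varepsilon=0$, the control $-g_\pi(\bar p_\pi)$ is the global minimizer of \eqref{eq:P}, because the Lagrangian is convex in $(y,u)$ for each multiplier in $U$. We write
\[
\bar y=Y(\bar p),\qquad Z=\{|\bar p|=\mu\},\qquad m=-B(\bar p)=-\bar u .
\]
The contact set $Z$ is compact in $\Omega$. Since $m$ is normal to $K$ at $\bar p$, it is a signed measure whose parts $m^\pm$ are supported in $\{\bar p=\pm\mu\}$.

We use the following facts from \cite{AH,EG}. A set is \emph{polar} if its $H^1$-capacity is zero, and ``q.e.'' means outside a polar set. Sets of $\sigma$-finite $\mathcal H^{n-2}$-measure are polar. Functions in $H^1_{\rm loc}$ have Lebesgue points q.e., and we always use the resulting quasi-continuous representative. Convergent sequences in $H^1$ have q.e.\ convergent subsequences. Nonnegative measures in $H^{-1}$ vanish on polar sets and act on $H_0^1$ by integration. Every non-polar Borel set contains the support of a nonzero measure of this kind. Finally, \emph{Hedberg's theorem} \cite[Theorem~9.1.3]{AH} states for $n\le3$ that if $v\in H^2(\R^n)$ vanishes on a closed set $F$ and $\nabla v=0$ q.e.\ on $F$, then $v$ lies in the $H^2$-closure of $C_c^\infty(\R^n\setminus F)$.

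\begin{lemma}[Parallel gradients]\label{lem:par}
Every $v\in H^2_{\rm loc}(\Omega)$ is classically differentiable q.e., with gradient $\nabla v$. If $v,w\in H^2_{\rm loc}(\Omega)$ vanish on a set $F$, then $\nabla v$ and $\nabla w$ are linearly dependent q.e.\ on $F$.
\end{lemma}
\begin{proof}
Outside an $\mathcal H^{n-2}$-null set, $r^{2-n}\int_{B_r(x)}|D^2v|^2\to0$ as $r\to0$; see \cite[Section~2.4.3]{EG}. If such an $x$ is also a Lebesgue point of $\nabla v$, the embedding $H^2\subset C^0$, scaled to $B_r(x)$, gives differentiability at $x$.

Let $F'$ be the set of points of $F$ at which $v$ and $w$ are differentiable with independent gradients. At $x\in F'$, all limit directions of $z-x$ with $z\in F$, $z\to x$, are orthogonal to both gradients. For $n=2$, the point $x$ is thus isolated in $F$, and $F'$ is countable. For $n=3$, there are $j\in\mathbb N$ and a unit vector $e$ from a fixed countable dense set such that $|z-x|\le2|e\cdot(z-x)|$ for all $z\in F\cap B_{1/j}(x)$. Hence $F'$ is a countable union of Lipschitz images of subsets of $\R$. In both cases $F'$ is polar.
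\end{proof}

\section{Linearized optimality systems}\label{sec:lin}

In this section $y_d\in H^1(\Omega)$. We call $p\in U$ a \emph{local solution in $O$} for $\pi$ if $\langle B(p)+g_\pi(p),v\rangle=0$ for all $v\in V_O$. No condition is imposed on $\partial O\cap\Omega$.

\subsection{Compactness of local solutions}

The regularity in the next theorem is of a classical type \cite{Frehse,PV}. The essential point for us is strong convergence. Its proof uses sign properties of the biharmonic fundamental solution, in the spirit of \cite{CF}.

\begin{theorem}[Strong convergence in $H^3$]\label{thm:H3}
We have $\bar p\in H^3_{\rm loc}(\Omega)$, $m^\pm\in H^{-1}(\Omega)$ and $\bar y\in H_0^1(\Omega)$. Quasi-everywhere on $Z$, the matrix $\sign(\bar p)D^2\bar p$ is negative semidefinite and of rank at most one.

Let $\pi_k\to0$ and $y_{d,k}\to y_d$ in $H^1(\Omega)$. Let $p_k$ be local solutions in $O$ for these data, with $p_k\to\bar p$ in $V$. Then
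\[
p_k\to\bar p\ \text{ in }H^3_{\rm loc}(O\cap\Omega),\qquad m_k:=g_{\pi_k}(p_k)\to m\ \text{ in }H^{-1}_{\rm loc}(O\cap\Omega).
\]
\end{theorem}
\begin{proof}
Let $y_k$ be the states, $a_k=1-\varphi''(y_k)p_k$ and $c_k=g'_{\pi_k}(p_k)$. Then $y_k\to\bar y$ in $L^2$. In $O\cap\Omega$, interior regularity gives $y_k\in H^2_{\rm loc}$ and $p_k\in H^3_{\rm loc}$, and
\begin{equation}\label{eq:ids}
m_k=\Delta y_k+f-\varphi(y_k),\qquad\nabla Ap_k=a_k\nabla y_k-\varphi'(y_k)\nabla p_k-\nabla y_{d,k}.
\end{equation}
It suffices to show $y_k\to\bar y$ in $H^1_{\rm loc}$. Away from $Z$ this is clear, because $m_k\to0$ locally uniformly there. By symmetry, we may work in a ball $D\Subset O\cap\Omega$ on which $p_k>0$, so that $m_k\ge0$.

\underline{Step 1: bounds.} The functions $m_k\ge0$ converge to $m$ as distributions, so they are bounded in $L^1_{\rm loc}(D)$. For $s\ge0$ we have $G_\pi(s)\le G_\pi(\mu-\delta)+(s-\mu+\delta)_+g_\pi(s)$. Since $p_k\le\mu+o(1)$, it follows that $G_{\pi_k}(p_k)\to0$ in $L^1_{\rm loc}(D)$. For a cutoff $\zeta$ supported in $D$ and a unit vector $e$, integration by parts gives
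\begin{equation}\label{eq:sign}
-\int\zeta m_k\partial_{ee}p_k=\int\zeta c_k(\partial_ep_k)^2-\int G_{\pi_k}(p_k)\partial_{ee}\zeta\ \ge\ -o(1).
\end{equation}
Test the first identity in \eqref{eq:ids} with $\zeta^2Ap_k$. By \eqref{eq:sign}, $\int\nabla y_k\cdot\nabla(\zeta^2Ap_k)\le C$. The second identity and $a_k\ge a_0$ then bound $\zeta\nabla y_k$ in $L^2$. Hence
\[
\eta_k:=y_k-\bar y\rightharpoonup0\text{ in }H^1_{\rm loc},\qquad r_k:=p_k-\bar p\rightharpoonup0\text{ in }H^3_{\rm loc},\qquad m_k\rightharpoonup m\text{ in }H^{-1}_{\rm loc}.
\]
The choice $p_k=\bar p_{\pi_k}$, $O=\R^n$ proves the regularity claims. The functions $\partial_l\bar p\in H^2_{\rm loc}$ vanish on $Z$, where $|\bar p|$ is maximal. So Lemma~\ref{lem:par} proves the claim on $D^2\bar p$.

\underline{Step 2: the defect has rank at most one.} Along a subsequence, $\nabla\eta_k\otimes\nabla\eta_k$ converges weakly-$*$ to a positive semidefinite matrix measure $T$ on $D$. By \eqref{eq:ids},
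\[
m_k-m=\Delta\eta_k+o(1),\qquad-\nabla\Delta r_k=a_k\nabla\eta_k+o(1),
\]
with remainders tending to zero in $L^2_{\rm loc}$. Terms in which a derivative falls on $\zeta$ vanish in the limit by compactness. Integrating by parts, we obtain
\begin{align*}
\int\zeta m_k\partial_{ee}p_k-\int\zeta\,\partial_{ee}\bar p\dd m
&=\langle\Delta\eta_k,\zeta\partial_{ee}r_k\rangle+o(1)\\
&=-\int\zeta\,\partial_e\eta_k\,\partial_e\Delta r_k+o(1)=\int\zeta a_k(\partial_e\eta_k)^2+o(1).
\end{align*}
With \eqref{eq:sign} this gives $0\preceq a_0T\preceq-D^2\bar p\;m$. Therefore $T=\tau m$, where the matrix $\tau\succeq0$ has rank at most one $m$-a.e.

\underline{Step 3: the defect cannot have rank one.} We show that $m_k\ge0$ implies
\begin{equation}\label{eq:half}
e^\top Te\le\tfrac12\operatorname{tr}T\quad\text{for all unit vectors }e.
\end{equation}
We may take $n=3$; for $n=2$, regard all functions as independent of a third variable. For compactly supported $\sigma\in H^{-1}(\R^3)$ with Newtonian potential $N\sigma$, set
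\[
\mathcal E(\sigma)=\int_{\R^3}|\nabla N\sigma|^2-2(\partial_eN\sigma)^2\dd x .
\]
The fundamental solution of $\Delta^2$ is $-|x|/(8\pi)$. Thus $\mathcal E$ has the kernel
\[
\Phi(x)=(\Delta-2\partial_{ee})\frac{|x|}{8\pi}=\frac{(e\cdot x)^2}{4\pi|x|^3}\in\Big[0,\frac1{4\pi|x|}\Big].
\]
For $\sigma\ge0$, mollification and dominated convergence give $\mathcal E(\sigma)=\iint\Phi(x-x')\dd\sigma\dd\sigma$. With $\Phi(0)=0$, the kernel is nonnegative and lower semi-continuous. Hence $\liminf\mathcal E(\zeta m_k)\ge\mathcal E(\zeta m)$. Since $\mathcal E$ is a bounded quadratic form and $\zeta m_k\rightharpoonup\zeta m$, we get $\liminf\mathcal E(\zeta m_k-\zeta m)\ge0$. Moreover,
\[
\nabla N(\zeta m_k-\zeta m)=-\zeta\nabla\eta_k+o(1)\quad\text{in }L^2(\R^3).
\]
This proves \eqref{eq:half}. A positive semidefinite matrix of rank at most one that satisfies \eqref{eq:half} is zero. So $T=0$.
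\end{proof}

By a diagonal argument, Theorem~\ref{thm:H3} also shows that
\begin{equation}\label{eq:cont}
y_d\mapsto(\bar p,m)\ \text{ is continuous from }H^1(\Omega)\text{ to }(V\cap H^3_{\rm loc}(\Omega))\times H^{-1}_{\rm loc}(\Omega).
\end{equation}

\subsection{The limit form and strict complementarity}

Let $\kappa=|\Delta\bar p|$. For $v\in V$ define
\[
Q(v)=\int\frac{|\nabla v|^2}{\kappa}\dd|m|\ \text{ if }v=0\text{ on }\supp m,\qquad Q(v)=\infty\ \text{ otherwise},
\]
with $0/0=0$ and $s/0=\infty$ for $s>0$. If $v=0$ on $\supp m$, Lemma~\ref{lem:par} and Theorem~\ref{thm:H3} give
\begin{equation}\label{eq:eig}
D^2\bar p\,\nabla v=\Delta\bar p\,\nabla v\quad\text{q.e.\ on }\supp m .
\end{equation}
Maximizing pointwise, and approximating bounded Borel fields by smooth ones, we obtain
\begin{equation}\label{eq:dual}
Q(v)=\sup\Big\{\int\big(\eta v+2\xi\cdot\nabla v+\xi^\top D^2\bar p\,\xi\big)\dd m:\ \eta\in C_c^\infty(\Omega),\ \xi\in C_c^\infty(\Omega)^n\Big\}.
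\end{equation}
Thus $Q$ is weakly lower semi-continuous, and $\D=\{Q<\infty\}$ is a Hilbert space with squared norm $\|v\|^2+Q(v)$. Multiplication by a cutoff is bounded on $\D$. The space $\D$ contains
\[
\D_0=\{\xi\cdot\nabla\bar p+w:\ \xi\in C_c^\infty(\Omega)^n,\ w\in V,\ w=0\text{ near }Z\},
\]
and
\begin{equation}\label{eq:Q0}
Q(\xi\cdot\nabla\bar p+w)=-\int\xi^\top D^2\bar p\,\xi\dd m .
\end{equation}

\begin{definition}[Regular desired states]\label{def:reg}
We call $y_d\in H^1(\Omega)$ \emph{regular} if
\begin{itemize}
\item[(R1)] $\D_0$ is dense in $\D$;
\item[(R2)] the set $\{|p|=\mu\}$ has Lebesgue measure zero for every solution of \eqref{eq:OS} with $\nu>0$ and $\varepsilon=0$.
\end{itemize}
\end{definition}

Condition (R2) is the usual strict complementarity for $\nu>0$. We show next that (R1) follows from strict complementarity for $\nu=0$. The tool is a Whitney-type construction.

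\begin{lemma}[Rough multipliers]\label{lem:mult}
Let $Z\ne\emptyset$, and let $v\in H^2(\R^n)$ vanish on $Z$. Let $\vartheta\in L^\infty(\R^n)$ be such that $\beta=\vartheta\nabla v\in H^1(\R^n)^n$. Then there are smooth $\vartheta_j$ with $|\vartheta_j|\le\|\vartheta\|_\infty$ and
\[
\|\vartheta_jv\|_{H^2}\le C\big(\|\vartheta\|_\infty\|v\|_{H^2}+\|\beta\|_{H^1}\big),
\]
such that $\vartheta_jv\rightharpoonup\tilde v$ in $H^2$, where $\tilde v=0$ on $Z$ and $\nabla\tilde v=\beta$ q.e.\ on $Z$.
\end{lemma}
\begin{proof}
Normalize $\|\vartheta\|_\infty=1$. Tile $\R^n$ by dyadic cubes $R$ with side $\ell$ comparable to $\operatorname{dist}(R,Z)+1/j$, and let $(\psi_R)$ be the associated Whitney partition of unity. Set $\vartheta_j=\sum_R\vartheta_R\psi_R$, where the subscript $R$ on $\vartheta$ and $\beta$ denotes the mean over $R$.

Fix $R$. Let $R^*$ be a ball of radius $C\ell$ that contains $R$, its neighbors and a point of $Z$. Let $z$ be the mean of $\nabla v$ over $R^*$, and let $\alpha$ be the $L^{7/4}$-mean of $|D^2v|+|\nabla\beta|$ over $R^*$. Since $7/4>n/2$ and $v$ vanishes somewhere in $R^*$, the Sobolev--Poincar\'e inequalities give
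\[
\|\nabla v-z\|_{L^2(R^*)}\le C|R|^{1/2}\ell\alpha,\qquad\sup_{R^*}|v|\le C(\ell|z|+\ell^2\alpha).
\]
If $R'$ is $R$ or one of its neighbors, then $|\vartheta_{R'}z-\beta_{R'}|\le C\ell\alpha$ and $|\beta_{R'}-\beta_R|\le C\ell\alpha$. Hence $o_R=\max_{R'}|\vartheta_{R'}-\vartheta_R|$ satisfies $o_R|z|\le C\ell\alpha$, as well as $o_R\le2$. By the product rule,
\[
\|D^2(\vartheta_jv)\|_{L^2(R)}\le\|D^2v\|_{L^2(R)}+C|R|^{1/2}o_R\big(|z|/\ell+\alpha\big)\le\|D^2v\|_{L^2(R)}+C|R|^{1/2}\alpha .
\]
Square and sum over $R$. The Hardy--Littlewood maximal theorem in $L^{8/7}$ gives the stated bound.

Let $x\in Z$ be a Lebesgue point of $\nabla v$ and $\beta$. The cubes near $x$ have size comparable to $1/j$. Therefore $\nabla(\vartheta_jv)(x)=\vartheta_j(x)\nabla v(x)\to\beta(x)$. Pass to a weakly convergent subsequence and apply Mazur's lemma.
\end{proof}

\begin{theorem}[A criterion for (R1)]\label{thm:core}
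Let $Z_0=Z\cap\{\kappa=0\}$. Assume that $\supp m=Z$, and that each $h\in H_0^1(\Omega)$ that vanishes $|m|$-a.e.\ on $Z_0$ vanishes q.e.\ on $Z_0$. Then (R1) holds.
\end{theorem}

The second hypothesis holds, for instance, if $Z_0$ is polar. It also holds if $Z_0$ is, up to a polar set, a finite union of closed Lipschitz domains and Lipschitz hypersurfaces on which $|m|$ has positive density.

\begin{proof}
We may assume $Z\ne\emptyset$. Let $\mathcal C$ be the closure of $\D_0$ in $\D$. It contains the weak $V$-limit of each of its $\D$-bounded sequences. By Hedberg's theorem,
\begin{equation}\label{eq:trace}
v\in\D,\quad\tilde v\in\mathcal C,\quad\nabla v=\nabla\tilde v\text{ q.e.\ on }Z\quad\Longrightarrow\quad v\in\mathcal C .
\end{equation}
Let $v\in\D$. We may assume that $v$ has compact support in $\Omega$. The hypotheses give $v=0$ on $Z$ and $\nabla v=0$ q.e.\ on $Z_0$.

For $j\in\mathbb N$, choose an open set $N_j$ such that the restrictions of $\nabla v$ and $D^2\bar p$ to $\Omega\setminus N_j$ are continuous and $\nabla v=0$ on $Z_0\setminus N_j$. Take its capacity so small that some $h_j\ge0$ satisfies $h_j\ge1$ on $N_j$ and $\|h_j\|_{H^1}\le j^{-2}$. Set
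\[
\beta_j=\big(\min(|\nabla v|,j)-1/j-jh_j\big)_+\frac{\nabla v}{|\nabla v|}.
\]
This is the projection of $\nabla v$ onto a ball, which depends Lipschitz continuously on the point and the radius. So $\beta_j\rightharpoonup\nabla v$ in $H^1$. Lemma~\ref{lem:mult} gives a bounded sequence $v_j\in V$ with $v_j=0$ on $Z$ and $\nabla v_j=\beta_j$ q.e.\ on $Z$. In particular, $Q(v_j)\le Q(v)$. Any weak accumulation point of $(v_j)$ has gradient $\nabla v$ q.e.\ on $Z$. By \eqref{eq:trace}, it suffices to prove $v_j\in\mathcal C$.

The field $\beta_j$ vanishes q.e.\ outside the compact set $\Sigma=\{|\nabla v|\ge1/j\}\setminus N_j$. On $\Sigma$ the matrix $D^2\bar p$ is bounded, and on $\Sigma\cap Z$ we have $\kappa\ge\kappa_j$ for some $\kappa_j>0$. Put
\[
\xi=\beta_j\,\Delta\bar p/\max(\kappa,\kappa_j)^2 .
\]
Then $\xi$ and $\xi_l\nabla\partial_l\bar p$ belong to $H^1\cap L^\infty$. By \eqref{eq:eig}, $D^2\bar p\,\xi=\beta_j$ q.e.\ on $Z$. Let $\psi$ be a cutoff supported in $\Omega$ that equals one near $Z\cup\supp v$. Apply Lemma~\ref{lem:mult} to $\psi\partial_l\bar p$ with the multiplier $\xi_l$, and sum over $l$. This gives a sequence in $\D_0$ that is bounded in $\D$ by \eqref{eq:Q0}. Its weak limit has gradient $\beta_j$ q.e.\ on $Z$. Now \eqref{eq:trace} gives $v_j\in\mathcal C$.
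\end{proof}

\begin{theorem}[Regularity is generic]\label{thm:gen}
The regular desired states contain a dense $G_\delta$ subset of $H^1(\Omega)$.
\end{theorem}
\begin{proof}
\underline{(R1) defines a $G_\delta$ set.} For $\lambda\in V'$, let $I(y_d)$ and $I_0(y_d)$ be the infima of $\|v\|^2+Q(v)-2\langle\lambda,v\rangle$ over $\D$ and over $\D_0$. As $\lambda$ ranges over a countable dense set, the minimizers over $\D$ are dense in $\D$. So (R1) holds if and only if $I_0=I$ for all these $\lambda$. By \eqref{eq:cont} and \eqref{eq:dual}, the function $I$ is lower semi-continuous. By \eqref{eq:cont} and \eqref{eq:Q0}, the function $I_0$ is upper semi-continuous, since a function that vanishes near $Z$ also vanishes near the contact sets of nearby data. Hence the sets $\{I_0-I<1/j\}$ are open.

\underline{(R1) holds on a dense set.} Given $y_d$, let $F=\supp m$. Choose $\eta\in C^\infty(\R^n;[0,1])$ with zero set $F$. For $0<\delta<1$, the function $\tilde p=(1-\delta\eta)\bar p$ has contact set $F$. Let $F_0=F\cap\{\Delta\tilde p=0\}$. Take a sequence $(\sigma_j)$ that is $H^{-1}$-dense among the nonnegative measures in $H^{-1}$ with support in $F_0$, and set
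\[
\sigma=\sum_{j\ge1}2^{-j}\frac{\sigma_j}{1+\|\sigma_j\|_{H^{-1}}},\qquad\tilde m=m+\delta\sign(\bar p)\,\sigma .
\]
If $h\in H_0^1(\Omega)$ vanishes $\sigma$-a.e., then all those measures annihilate $|h|$. So $h=0$ q.e.\ on $F_0$. Let $\tilde y\in H_0^1(\Omega)$ solve $A\tilde y+\varphi(\tilde y)=f-\tilde m$, and put $\tilde y_d=\tilde y-A\tilde p-\varphi'(\tilde y)\tilde p$. Then $(\tilde p,\tilde m)$ solves the limit problem for $\tilde y_d$, and Theorem~\ref{thm:core} applies. Since $A\bar p=\bar y-\varphi'(\bar y)\bar p-y_d\in H^1(\Omega)$, we have $\tilde y_d\to y_d$ in $H^1(\Omega)$ as $\delta\to0$.

\underline{(R2) fails only on a meager set.} Almost everywhere on $\{p=\pm\mu\}$ we have $y\mp\mu\varphi'(y)=y_d$, where $y\in H^2(\Omega)$. The maps $y\mapsto y\mp\mu\varphi'(y)$ are homeomorphisms of $H^1(\Omega)$. It therefore suffices to show that the sets
\[
\mathcal M_j=\{\eta\in H^1(\Omega):\ |\{\eta=y\}|\ge1/j\text{ for some }y\text{ with }\|y\|_{H^2}\le j\}
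\]
are nowhere dense. They are closed by compactness. For smooth $\eta$, the functions $\eta_l=\eta+l^{-3/2}\sin(lx_1)$ tend to $\eta$ in $H^1$. The $L^2$-norm of $\partial_{11}\eta_l$ tends to infinity, uniformly on sets of measure at least $1/j$. Since $\partial_{11}\eta_l=\partial_{11}y$ a.e.\ on $\{\eta_l=y\}$, we have $\eta_l\notin\mathcal M_j$ for large $l$.
\end{proof}

\subsection{Convergence analysis}

For $\pi_*\in\mathcal P\cup\{0\}$ write $p_*=\bar p_{\pi_*}$. Set $Q_*=Q$ if $\pi_*=0$, and $Q_*(v)=\int g'_{\pi_*}(p_*)v^2\dd x$ otherwise. We denote the domain of $Q_*$ by $\D_*$ and its bilinear form by $Q_*(\cdot,\cdot)$.

\begin{theorem}[Convergence of the Newton systems]\label{thm:mosco}
Let $y_d$ be regular and $\pi_k\to\pi_*$. Let $p_k$ be local solutions in $O$ for $\pi_k$ with $p_k\to p_*$ in $V$. Put $c_k=g'_{\pi_k}(p_k)$, and let $O'\Subset O$ be open.
\begin{enumerate}
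\item If $v_k\in V_{O'}$ and $v_k\rightharpoonup v$ in $V$, then $\liminf\int c_kv_k^2\ge Q_*(v)$.
\item Each $v\in\D_*\cap V_{O'}$ has a \emph{recovery sequence}, that is, $v_k\in V_{O'}$ with $v_k\to v$ in $V$ and $\int c_kv_k^2\to Q_*(v)$.
\item Let $(v_k)$ be a recovery sequence for $v$. If $w_k\in V_{O'}$, $w_k\rightharpoonup w$ in $V$ and $\int c_kw_k^2$ is bounded, then $\int c_kv_kw_k\to Q_*(v,w)$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\pi_*\ne0$, then $c_k\to g'_{\pi_*}(p_*)$ boundedly and almost everywhere by (R2), and all claims follow. Let $\pi_*=0$.

\underline{Point 1.} We may assume that $\int c_kv_k^2$ is bounded. Suppose $v(x_0)\ne0$. Since $v_k\to v$ uniformly, $\int_Dc_k\le C$ on a small ball $D\Subset O\cap\Omega$ around $x_0$. With $D_\delta=D\cap\{|\bar p|>\mu-\delta\}$, Point 3 of Lemma~\ref{lem:g} gives
\[
|m|(D)=|m|(D_\delta)\le\liminf\int_{D_\delta}|m_k|\le C\delta\quad\text{for all }\delta>0 .
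\]
Hence $v=0$ on $\supp m$. Next let $\xi\in C_c^\infty(O\cap\Omega)^n$. Since $c_k\nabla p_k=\nabla m_k$, Theorem~\ref{thm:H3} yields
\begin{equation}\label{eq:key1}
\int c_k(\xi\cdot\nabla p_k)v_k=-\langle m_k,\operatorname{div}(v_k\xi)\rangle\to-\int\xi\cdot\nabla v\dd m .
\end{equation}
The same computation with $\xi\cdot\nabla p_k$ in place of $v_k$ gives
\begin{equation}\label{eq:key2}
\int c_k(\xi\cdot\nabla p_k)^2\to-\int\xi^\top D^2\bar p\,\xi\dd m .
\end{equation}
Expanding $\int c_k(v_k+\xi\cdot\nabla p_k)^2\ge0$, we get
\[
\liminf\int c_kv_k^2\ge\int(2\xi\cdot\nabla v+\xi^\top D^2\bar p\,\xi)\dd m .
\]
Multiplying $\xi$ by a cutoff that equals one near $\overline{O'}$ does not decrease the right-hand side. So fields supported in $O$ suffice in \eqref{eq:dual}, and the claim follows.

\underline{Point 2.} By (R1), multiplication by a cutoff and a diagonal argument, it suffices to treat $v=\xi\cdot\nabla\bar p+w\in\D_0$ with $\xi$ and $w$ supported in $O'$. Take $v_k=\xi\cdot\nabla p_k+w$. Then $v_k\to v$ by Theorem~\ref{thm:H3}, and $c_k\to0$ uniformly on $\supp w$. Conclude with \eqref{eq:key2} and \eqref{eq:Q0}.

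\underline{Point 3.} Apply Point 1 to $v_k\pm tw_k$, cancel $Q_*(v)$, divide by $t$ and let $t\searrow0$.
\end{proof}

\section{Computational framework and convergence results}\label{sec:alg}

\subsection{Damped Newton}

We first show that the monolithic method is not uniformly convergent. In this subsection $\varphi=0$ and $\varepsilon=0$. Then $B(p)=A^2p-d$ with $d=f-Ay_d\in V'$. Since \eqref{eq:OS} is linear in $y$, the adjoint iterates of the damped semi-smooth Newton method satisfy
\begin{equation}\label{eq:ssn}
A^2\hat p+\nu^{-1}\mathbf 1_{|p^k|>\mu}(\hat p-\mu\sign p^k)=d,\qquad p^{k+1}=p^k+\alpha_k(\hat p-p^k).
\end{equation}
The next result says that a wrongly active region shrinks slowly. It is a counterpart of the layer-by-layer peeling proved in \cite{PH} for discrete obstacle problems.

\begin{theorem}[Lower bound for arbitrary damping]\label{thm:lower}
Suppose that $d$ is a continuous positive function and $p^0>\mu$ on a closed ball $\overline{B_R(x_0)}\subset\Omega\setminus Z$. Then there is $c>0$ such that, for all small $\nu$ and all choices $\alpha_k\in[0,1]$,
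\[
\|p^k-\bar p_\pi\|_{L^\infty}\ge c\qquad\text{for all }k\le c\,\nu^{-1/4}/\log(1/\nu).
\]
\end{theorem}
\begin{proof}
Let $\ell=\nu^{1/4}$ and $L=8\log(1/\nu)$. Suppose that $p^k>\mu$ on $B_r(x_0)$ with $r\le R$. Testing \eqref{eq:ssn} with $\hat p$ gives $\|\hat p\|\le C\nu^{-1/2}$. So $s=(\hat p-\mu)/\nu$ satisfies $\|s\|_{L^\infty}\le C\nu^{-3/2}$, and $\nu\Delta^2s+s=d$ in $B_r(x_0)$.

Let $\Psi$ be the fundamental solution of $\Delta^2+1$ with Fourier transform $(1+|\xi|^4)^{-1}$. It is integrable with integral one. As a linear combination of the kernels of $(-\Delta\pm\mathrm i)^{-1}$, it is $O(e^{-|x|/2})$ for $|x|\ge1$, and so are its derivatives. Let $\eta$ be a standard cutoff supported in $B_{2L}$ that equals one on $B_L$. For $x\in B_{r-2L\ell}(x_0)$, test the equation for $s$ with $\ell^{-n}(\eta\Psi)((\cdot-x)/\ell)$. This gives
\[
s(x)=\int(\eta\Psi)(z)\,d(x+\ell z)\dd z+O(e^{-L/4}\nu^{-3/2})=d(x)+o(1),
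\]
uniformly as $\nu\to0$. Hence $\hat p>\mu$, and thus $p^{k+1}>\mu$, on $B_{r-2L\ell}(x_0)$. By induction, $p^k(x_0)>\mu$ as long as $2L\ell k<R$. On the other hand, $\bar p_\pi(x_0)\to\bar p(x_0)<\mu$.
\end{proof}

\begin{remark}[A regular example]\label{rem:ex}
Let $\Omega=B_{5/4}(0)$, $\mu=1/128$, $f=0$ and $\rho=(|x|-1)_+$. Set
\[
\bar p=\mu-\rho^3+2\rho^4,\qquad m=\mathbf 1_{B_1(0)},\qquad y_d=-A^{-1}m-A\bar p\in H^1(\Omega).
\]
Then $(\bar p,m)$ solves the limit problem and $Z=Z_0=\overline{B_1(0)}$. Theorem~\ref{thm:core} gives (R1). We have $d=1$ in $B_1(0)$. In the annulus, $d=\Delta^2\bar p$ is analytic, and it tends to $48-12(n-1)>0$ as $|x|\searrow1$. So $d\ne0$ a.e. Off the unit sphere, solutions of \eqref{eq:OS} satisfy $p\in H^4_{\rm loc}$, and hence $d=\Delta^2p+g_\pi(p)=0$ a.e.\ on $\{|p|=\mu\}$. This gives (R2).

Theorem~\ref{thm:lower} applies to each $p^0\in V$ that exceeds $\mu$ on $Z$. In particular, it applies to $p^0=(1+t)\bar p$ for arbitrarily small $t>0$. It also applies after one full step from zero, which produces $\bar p+A^{-2}m$.
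\end{remark}

\subsection{Nonlinearly preconditioned Newton}

Let the open sets $\Omega_1,\dots,\Omega_I\subset\R^n$ cover $\overline\Omega$, and let $V_i$ be the closure of $V_{\Omega_i}$ in $V$. Choose cutoffs $\theta_i\prec\chi_i\prec\zeta_i$ supported in $\Omega_i$, with $\sum_i\theta_i=1$ on $\overline\Omega$.

For $q\in U$, we define the local solution $S_i(q)$ as the minimizer of
\[
E(p)-\langle B(q),(1-\chi_i)p\rangle+\int_\Omega\chi_iG_\pi(p)\dd x\quad\text{over }p\in(q+V_i)\cap U .
\]
If the constraint $U$ is inactive, $p=S_i(q)$ satisfies
\begin{equation}\label{eq:local}
\langle B(p)-B(q),v\rangle+\langle B(q)+g_\pi(p),\chi_iv\rangle=0\quad\text{for all }v\in V_i .
\end{equation}
Where $\chi_i=1$, this is the original equation \eqref{eq:red}. Near the artificial boundary, the nonlinearity $g_\pi$ and the residual are faded out together.

\begin{remark}[The role of the cutoff]\label{rem:dirichlet}
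Dirichlet transmission conditions are not uniformly stable if an artificial boundary meets $Z$. Let $\varphi=0$ and let the subdomain be Lipschitz. There are $q$ arbitrarily close to $\bar p$ with $|q|>\mu$ at a point of that boundary. Subdomain solutions with these boundary values are unbounded in $H^2$ as $\nu\to0$. Otherwise they would be equicontinuous, and $g_\pi(p)$ would blow up with one sign on a fixed ball, while $B(p)$ stays bounded.
\end{remark}

\begin{lemma}[The nonlinear local problems]\label{lem:local}\leavevmode
\begin{enumerate}
\item If $q$ is a local solution near $\supp\chi_i$, then $S_i(q)=q$.
\item $\|S_i(q)-\bar p_\pi\|\le C\|q-\bar p_\pi\|$ for all $q\in U$.
\item On a ball around $\bar p_\pi$ with radius independent of $\pi$, the map $S_i$ is $C$-Lipschitz, and $S_i(q)$ is a local solution in the interior of $\{\chi_i=1\}$.
\item The residual $\mathcal R(q)=\sum_i\|S_i(q)-q\|$ satisfies $C^{-1}\mathcal R(q)\le\|q-\bar p_\pi\|\le C\mathcal R(q)$ for all $q\in U$.
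\end{enumerate}
Points 1--3 hold with any cutoff supported in $\Omega_i$ in place of $\chi_i$.
\end{lemma}
\begin{proof}
Point 1 is clear from \eqref{eq:local}. Let $p=S_i(q)$, $p'=S_i(q')$ and
\[
v=(p'-p)-(1-\zeta_i)(q'-q)\in V_i .
\]
If $q'=p'=\bar p_\pi$, then \eqref{eq:local} holds for $p'$, and $p+v=\zeta_i\bar p_\pi+(1-\zeta_i)q$ is admissible in the problem for $p$. Subtract the two optimality conditions. Since $\chi_iv=\chi_i(p'-p)$ and $g_\pi$ is monotone,
\[
\langle B(p')-B(p),v\rangle\le\langle B(q')-B(q),(1-\chi_i)v\rangle .
\]
Lemma~\ref{lem:B} now gives $\|p'-p\|\le C\|q'-q\|$, which is Point 2. By Lemma~\ref{lem:sol}, the constraint $U$ is then inactive for $q$ in a fixed ball around $\bar p_\pi$. There \eqref{eq:local} holds, and the same test applies to any pair $q,q'$. This is Point 3.

The first inequality in Point 4 follows from Point 2. For the second, let $p_i=S_i(q)$ and $e=q-\bar p_\pi$. The admissible point $p_i+\theta_i(\bar p_\pi-p_i)$ and \eqref{eq:red} give
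\[
\langle B(p_i)-B(\bar p_\pi),\theta_i(p_i-\bar p_\pi)\rangle\le0 .
\]
Replace $p_i$ by $q$, estimate the difference and sum over $i$. This yields $\|e\|^2\le C\mathcal R(q)(\|e\|+\mathcal R(q))$.
\end{proof}

Each subdomain is now linearized at its own solution. Given $q,p_i\in U$ and $r\in V$, let $W_ir\in V_i$ solve
\begin{equation}\label{eq:W}
b_q(W_ir,v)+b_q(r,\theta_iv)+\int_\Omega\theta_i\,g_\pi'(p_i)(r+W_ir)v\dd x=0\quad\text{for all }v\in V_i .
\end{equation}
This is the correction in \eqref{eq:local} for the linearized equation, with the cutoff $\theta_i$. Put
\[
\varrho_i(w,v)=b_q(\theta_iw,v)+b_q(w,\zeta_iv).
\]
With $p_i=S_i(q)$, the \emph{preconditioned Newton step} $q^+=\mathcal N_\pi(q)\in V$ is defined by the linear equation
\begin{equation}\label{eq:step}
\sum_{i=1}^I\varrho_i\big(W_i(q^+-p_i),v\big)=0\quad\text{for all }v\in V .
\end{equation}
The first term of $\varrho_i$ alone would give the RAS-type condition $\sum_i\theta_iW_i(q^+-p_i)=0$. The second term makes the system coercive.

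\begin{lemma}[The linear system]\label{lem:linear}
Uniformly in $\pi\in\mathcal P$ and $q,p_i\in U$,
\[
\|W_ir\|\le C\|r\|,\qquad-\sum_i\varrho_i(W_ir,r)\ge b_q(r,r).
\]
Hence \eqref{eq:step} has a unique solution, and
\begin{equation}\label{eq:err}
\|q^+-\bar p_\pi\|\le C\sum_i\|W_i(p_i-\bar p_\pi)\| .
\end{equation}
\end{lemma}
\begin{proof}
Let $w=W_ir$ and test \eqref{eq:W} with $v=\zeta_ir+w$. The integral equals $\int\theta_ig_\pi'(p_i)(r+w)^2\ge0$, so
\[
b_q(w,w)+\varrho_i(w,r)+b_q(r,\theta_ir)\le0 .
\]
This gives the first bound, and summation over $i$ gives the second. The rest is the Lax--Milgram lemma.
\end{proof}

In particular, GMRES in the inner product of $V$ solves \eqref{eq:step} at a linear rate independent of $\pi$. As a safeguard we use the additive Schwarz iteration for convex minimization \cite{TaiXu,Park}.

\begin{method}[Safeguarded Schwarz-preconditioned Newton]\label{alg}
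Set $q^0=s^0=0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Compute $S_i(q^k)$ in parallel, and solve \eqref{eq:step} for $q^+=\mathcal N_\pi(q^k)$.
\item Compute the minimizers $s_i$ of $J_\pi$ on $(s^k+V_i)\cap U$ in parallel, and set $s^{k+1}=\frac1I\sum_is_i$.
\item If $q^+\in U$ and $\mathcal R(q^+)\le\mathcal R(s^{k+1})$, set $q^{k+1}=q^+$. Otherwise set $q^{k+1}=s^{k+1}$.
\end{enumerate}
\end{method}

\subsection{Uniform superlinear convergence}

The next lemma shows that linearization at a local solution is uniformly accurate. It does not matter which transmission conditions produced that solution.

\begin{lemma}[Uniform consistency]\label{lem:cons}
Let $y_d$ be regular, let $O\supset\supp\theta_i$ be open, and let $\pi_k\in\mathcal P$. Let $p_k$ be local solutions in $O$ for $\pi_k$, and let $q_k\in U$. Assume that
\[
t_k=\|p_k-\bar p_{\pi_k}\|\to0,\qquad\|q_k-\bar p_{\pi_k}\|\to0 .
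\]
Let $W^k$ be the operator \eqref{eq:W} on $\Omega_i$ for $\pi_k$, $q_k$ and $p_k$. Then $\|W^k(p_k-\bar p_{\pi_k})\|=o(t_k)$.
\end{lemma}
\begin{proof}
We may pass to subsequences and assume $t_k>0$ and $\pi_k\to\pi_*$. By Lemma~\ref{lem:sol}, $p_k,q_k\to p_*$. Choose cutoffs $\theta_i\prec\psi\prec\chi$ supported in $O\cap\Omega_i$. Let $O_1$ be the interior of $\{\chi=1\}$, and choose an open $O'$ with $\supp\psi\subset O'\Subset O_1$.

Let $\mathcal G\colon V'\to\D_*$ be the solution operator of the form $h_*=b_{p_*}+Q_*$. Define the commutator
\[
\langle\Gamma_pz,v\rangle=b_p(\psi z,v)-b_p(z,\psi v)=\int a_p^{-1}\big([A,\psi]z\,L_pv-L_pz\,[A,\psi]v\big)\dd x,
\]
and write $\Gamma=\Gamma_{p_*}$. The operator $[A,\psi]\colon V\to L^2$ is compact. So, by Lemma~\ref{lem:B}, if $\tilde p_k\to p_*$ and $z_k\rightharpoonup z$ in $V$, then $\Gamma_{\tilde p_k}z_k\to\Gamma z$ in $V'$.

\underline{Step 1: solutions of linearized equations.} Let $\tilde p_k\to p_*$ be any local solutions in $O_1$ for $\pi_k$. Set $h_k(v,w)=b_{\tilde p_k}(v,w)+\int g'_{\pi_k}(\tilde p_k)vw$. Let $(z_k)$ be bounded in $V$, with $h_k(z_k,v)=0$ for all $v\in V_{O_1}$. We claim that
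\begin{equation}\label{eq:flat}
\|\psi z_k-\mathcal G\Gamma z_k\|\to0 .
\end{equation}
We may assume $z_k\rightharpoonup z$. For all $v\in V$,
\begin{equation}\label{eq:comm}
h_k(\psi z_k,v)=\langle\Gamma_{\tilde p_k}z_k,v\rangle .
\end{equation}
Hence $h_k(\psi z_k,\psi z_k)\to\langle\Gamma z,\psi z\rangle$, and $\psi z\in\D_*$ by Theorem~\ref{thm:mosco}. Inserting recovery sequences into \eqref{eq:comm} gives $h_*(\psi z,v)=\langle\Gamma z,v\rangle$ for $v\in\D_*\cap V_{O'}$. Both sides depend only on the values of $v$ near $\supp\psi$, so this holds for all $v\in\D_*$. Thus $\psi z=\mathcal G\Gamma z$, and $h_k(\psi z_k,\psi z_k)\to h_*(\psi z,\psi z)$. Point 1 of Theorem~\ref{thm:mosco} now gives
\[
\limsup b_{\tilde p_k}(\psi z_k,\psi z_k)\le b_{p_*}(\psi z,\psi z).
\]
Therefore $\psi z_k\to\psi z$ strongly, which proves \eqref{eq:flat}.

\underline{Step 2: the nonlinear error.} We join $\bar p_{\pi_k}$ to $p_k$ by a path of local solutions. Let $S$ be the local solver with cutoff $\chi$, and set
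\[
p_k^\sigma=S\big(\bar p_{\pi_k}+\sigma(p_k-\bar p_{\pi_k})\big),\qquad0\le\sigma\le1 .
\]
By Lemma~\ref{lem:local}, these are local solutions in $O_1$, the path is $Ct_k$-Lipschitz, $p_k^0=\bar p_{\pi_k}$ and $p_k^1=p_k$.

For a.e.\ $\sigma$, the derivative $z_k^\sigma=t_k^{-1}\partial_\sigma p_k^\sigma$ exists in $V$ and solves the equation linearized at $p_k^\sigma$ in $O_1$. This is also true for $\varepsilon_k=0$. Indeed, $g_{\pi_k}(p_k^\sigma)=-B(p_k^\sigma)$ in $O_1$, so its two one-sided derivatives in $\sigma$ agree. This forces $z_k^\sigma=0$ a.e.\ on $O_1\cap\{|p_k^\sigma|=\mu\}$.

Step 1 applies to every choice of such values $\sigma_k$. So \eqref{eq:flat} holds for $z_k^\sigma$ uniformly in a.e.\ $\sigma$. By integration, it holds for $e_k=(p_k-\bar p_{\pi_k})/t_k$. Along a subsequence with $e_k\rightharpoonup e$, we conclude that
\begin{equation}\label{eq:elim}
\psi e_k\to\psi e=\mathcal G\Gamma e\quad\text{strongly in }V .
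\end{equation}

\underline{Step 3: the local correction.} Let $c_k=g'_{\pi_k}(p_k)$, and let $(v_k)$ be a recovery sequence for $\psi e$ with respect to $(c_k)$. The function $W^kr$ depends only on the values of $r$ near $\supp\theta_i$. So \eqref{eq:elim} and Lemma~\ref{lem:linear} give $W^ke_k=w_k+o(1)$, where $w_k=W^kv_k$. Testing \eqref{eq:W} with $w_k$ yields
\[
b_{q_k}(w_k,w_k)+\int\theta_ic_kw_k^2=-b_{q_k}(v_k,\theta_iw_k)-\int c_kv_k\,\theta_iw_k .
\]
By the Cauchy--Schwarz inequality, $\|w_k\|$ and $\int c_k(\theta_iw_k)^2$ are bounded. Let $w_k\rightharpoonup w$. By Point 3 of Theorem~\ref{thm:mosco}, the right-hand side tends to
\[
-h_*(\psi e,\theta_iw)=-\langle\Gamma e,\theta_iw\rangle=0,
\]
because $[A,\psi]$ vanishes near $\supp\theta_i$. Hence $w_k\to0$.
\end{proof}

\begin{theorem}[Parameter-uniform convergence]\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
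\item For every $y_d\in L^2(\Omega)$ there are $C>0$ and $\gamma\in(0,1)$ such that Algorithm~\ref{alg} satisfies $\|q^k-\bar p_\pi\|\le C\gamma^k$ for all $k$ and all $\pi\in\mathcal P$.
\item Let $y_d$ be regular, as is the case on a dense $G_\delta$ subset of $H^1(\Omega)$. Then there is a bounded nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that
\[
\|\mathcal N_\pi(q)-\bar p_\pi\|\le\omega(\|q-\bar p_\pi\|)\,\|q-\bar p_\pi\|\qquad\text{for all }q\in U,\ \pi\in\mathcal P .
\]
\item For regular $y_d$ there is a sequence $\gamma_k\to0$ such that Algorithm~\ref{alg} satisfies
\[
\|q^{k+1}-\bar p_\pi\|\le\gamma_k\|q^k-\bar p_\pi\|\qquad\text{for all }k\ge0,\ \pi\in\mathcal P .
\]
\end{enumerate}
In all cases the states satisfy $\|Y(q^k)-Y(\bar p_\pi)\|_{L^2}\le C\|q^k-\bar p_\pi\|$.
\end{theorem}
\begin{proof}
\underline{Point 1.} The argument for $(s^k)$ is the standard one \cite{TaiXu,Park}. Let $e=\bar p_\pi-s^k$ and $\lambda\in(0,1]$. The points $s^k+\lambda\theta_ie$ are admissible in Step 2 of the algorithm. By convexity and Lemma~\ref{lem:B},
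\[
I\big(J_\pi(s^{k+1})-J_\pi(s^k)\big)\le\lambda\langle B(s^k),e\rangle+C\lambda^2\|e\|^2+\lambda\int\big(G_\pi(\bar p_\pi)-G_\pi(s^k)\big).
\]
For a fixed small $\lambda$, strong convexity bounds the right-hand side by $\lambda(J_\pi(\bar p_\pi)-J_\pi(s^k))$. So the energy error contracts by the factor $1-\lambda/I$. Initially it is at most $E(0)-\min_UE$. Hence $\|s^k-\bar p_\pi\|\le C\gamma^k$. Since $\mathcal R(q^k)\le\mathcal R(s^k)$, Point 4 of Lemma~\ref{lem:local} gives the claim.

\underline{Point 2.} Let $\omega(t)$ be the supremum of $\|\mathcal N_\pi(q)-\bar p_\pi\|/\|q-\bar p_\pi\|$ over all $\pi\in\mathcal P$ and $q\in U$ with $0<\|q-\bar p_\pi\|\le t$. It is bounded by Lemmas~\ref{lem:local} and~\ref{lem:linear}. Take any $\pi_k$ and $q_k$ with $\|q_k-\bar p_{\pi_k}\|\to0$. For large $k$, the function $S_i(q_k)$ is a local solution in a fixed neighborhood of $\supp\theta_i$, with error at most $C\|q_k-\bar p_{\pi_k}\|$. Lemma~\ref{lem:cons} and \eqref{eq:err} show that the quotient tends to zero. Thus $\omega(t)\to0$.

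\underline{Point 3.} Write $e_k=\|q^k-\bar p_\pi\|$. If $q^+\in U$, then $\mathcal R(q^{k+1})\le\mathcal R(q^+)$, and hence
\[
e_{k+1}\le C\|q^+-\bar p_\pi\| .
\]
If $q^+\notin U$, then $\|q^+-\bar p_\pi\|\ge1/C$ by Lemma~\ref{lem:sol}, and the same bound follows from Point 1. In both cases $e_{k+1}\le C\omega(e_k)e_k\le C\omega(C\gamma^k)e_k$.

The bound for the states follows from Lemma~\ref{lem:B}.
\end{proof}

\section{Conclusion}\label{sec:con}

We proved that a nonlinearly Schwarz-preconditioned Newton method for $L^1$-regularized elliptic control converges superlinearly, for generic desired states, at a rate independent of the regularization and smoothing parameters. For the data of Remark~\ref{rem:ex}, it needs a bounded number of outer steps for any fixed accuracy, whereas damped semi-smooth Newton can need at least $c\,\nu^{-1/4}/\log(1/\nu)$ steps. The difference arises because the Newton systems converge along local solutions of the optimality system. We have not obtained an explicit modulus $\omega$, a fully discrete version, or a bound on the cost of the subdomain solves.

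\begin{thebibliography}{99}
\bibitem{Stadler} G. Stadler, Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices, Comput. Optim. Appl. 44 (2009).
\bibitem{CHW} E. Casas, R. Herzog, G. Wachsmuth, Optimality conditions and error analysis of semilinear elliptic control problems with $L^1$ cost functional, SIAM J. Optim. 22 (2012).
\bibitem{ClK} C. Clason, K. Kunisch, A duality-based approach to elliptic control problems in non-reflexive Banach spaces, ESAIM Control Optim. Calc. Var. 17 (2011).
\bibitem{CaK} E. Casas, K. Kunisch, Optimal control of semilinear elliptic equations in measure spaces, SIAM J. Control Optim. 52 (2014).
\bibitem{HIK} M. Hinterm\"uller, K. Ito, K. Kunisch, The primal-dual active set strategy as a semismooth Newton method, SIAM J. Optim. 13 (2002).
\bibitem{HU} M. Hinterm\"uller, M. Ulbrich, A mesh-independence result for semismooth Newton methods, Math. Program. 101 (2004).
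\bibitem{DW} D. Wachsmuth, A globalized inexact semismooth Newton method for strongly convex optimal control problems, arXiv:2503.21612.
\bibitem{CKM} G. Ciaramella, M. Kartmann, G. M\"uller, Solving semi-linear elliptic optimal control problems with $L^1$-cost via regularization and RAS-preconditioned Newton methods, arXiv:2411.00546.
\bibitem{DGKKM} V. Dolean, M.J. Gander, W. Kheriji, F. Kwok, R. Masson, Nonlinear preconditioning: how to use a nonlinear Schwarz method to precondition Newton's method, SIAM J. Sci. Comput. 38 (2016).
\bibitem{CaiKeyes} X.-C. Cai, D.E. Keyes, Nonlinearly preconditioned inexact Newton algorithms, SIAM J. Sci. Comput. 24 (2002).
\bibitem{CKwM} G. Ciaramella, F. Kwok, G. M\"uller, Nonlinear optimized Schwarz preconditioner for elliptic optimal control problems, arXiv:2104.00274.
\bibitem{Brenner} K. Brenner, On global and monotone convergence of the preconditioned Newton's method for some mildly nonlinear systems, in: Domain Decomposition Methods in Science and Engineering XXVII, Springer (2024).
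\bibitem{CW1} C. Christof, G. Wachsmuth, Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control, arXiv:2112.12018.
\bibitem{CW2} C. Christof, G. Wachsmuth, Energy space Newton differentiability for solution maps of unilateral and bilateral obstacle problems, arXiv:2308.15289.
\bibitem{Mosco} U. Mosco, Convergence of convex sets and of solutions of variational inequalities, Adv. Math. 3 (1969).
\bibitem{WW} G. Wachsmuth, D. Walter, No-gap second-order conditions for minimization problems in spaces of measures, arXiv:2403.12001.
\bibitem{RS} M. Rao, J. Soko\l owski, Sensitivity analysis of unilateral problems in $H_0^2(\Omega)$ and applications, Numer. Funct. Anal. Optim. 14 (1993).
\bibitem{AH} D.R. Adams, L.I. Hedberg, Function Spaces and Potential Theory, Springer (1996).
\bibitem{EG} L.C. Evans, R.F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press (1992).
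\bibitem{Frehse} J. Frehse, Zum Differenzierbarkeitsproblem bei Variationsungleichungen h\"oherer Ordnung, Abh. Math. Sem. Univ. Hamburg 36 (1971).
\bibitem{PV} K. Pieper, B. Vexler, A priori error analysis for discretization of sparse elliptic optimal control problems in measure space, SIAM J. Control Optim. 51 (2013).
\bibitem{CF} L.A. Caffarelli, A. Friedman, The obstacle problem for the biharmonic operator, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 6 (1979).
\bibitem{PH} I.P.A. Papadopoulos, M. Hinterm\"uller, Mesh-dependent iteration count growth in primal-dual active set strategies, arXiv:2607.26622.
\bibitem{TaiXu} X.-C. Tai, J. Xu, Global and uniform convergence of subspace correction methods for some convex optimization problems, Math. Comp. 71 (2002).
\bibitem{Park} J. Park, Additive Schwarz methods for convex optimization as gradient methods, SIAM J. Numer. Anal. 58 (2020).
\end{thebibliography}

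\end{document}
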